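# EXISTENCE AND UNIQUENESS OF OPTIMAL SEARCH PLANS FOR NONDEGENERATE DIFFUSIONS WITH $C^{1,1}$ DATA

Claude

*Autonomous unpublished manuscript*

We show that the Stromquist–Stone optimality conditions have exactly one budget-exhausting solution when the target is a uniformly elliptic diffusion whose initial density is bounded and vanishes at infinity. The solution is the unique optimal search plan, and it is an ordinary allocation function. The detection function must have negative second derivative and square-integrable third derivative. The diffusion and drift coefficients must be bounded and $C^{1,1}$, as must the cost, sweep width, budget and reward away from a closed null set of times. The result holds in every dimension and covers detection probability, mean completion time and time-dependent rewards. Examples show that existence can fail if ellipticity is dropped, or if the cost is only $C^{1,\alpha}$, for any $\alpha<1$.

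## 1. Introduction

We study the maximization of a search functional over allocations of effort whose cost is limited at each instant. Stromquist and Stone [21] gave necessary and sufficient conditions for this problem in terms of the kernel of the Gateaux differential. As they point out, their theorems do not decide whether the conditions have a solution, or whether they have only one. They report examples of L. K. Arnold in which there is none, because the best use of effort appears to concentrate it on a null set. Theorem 1 below adds existence, uniqueness and regularity to their characterization for diffusing targets.

Search for a diffusing target was formulated by Hellman [11], who obtained necessary conditions in [12]. Saretsalo [17] treated more general Markov processes. Conditions that are both necessary and sufficient are due to Brown [5] in discrete time and space and to Stone [19] for general target motion; [21] extends them to general functionals. Existence for stationary targets is treated in Stone [18], and later work on moving targets is collected in Stone, Royset and Washburn [20]. We know of no published existence theorem for Hellman's problem when the effort density is neither capped nor penalized.

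The obstacle is that the constraint bounds a plan only in $L^1$. In discrete time, effort placed on a very small set is mostly wasted. A continuous path can cross such a set, so in continuous time concentrated effort may keep its effect.

The closest results that we know lie outside search theory. Casas and Kunisch [8] prove existence for a parabolic control problem with the same kind of constraint, but their objective contains a quadratic control cost. Buttazzo, Gerolin, Ruffini and Velichkov [6] obtain optimal potentials under an $L^1$ constraint in elliptic problems. For exponential detection, a search plan is formally analogous to the pressure in a density-constrained mean field game. For first-order games, Cardaliaguet, Mészáros and Santambrogio [7] proved that the pressure is a function at interior times, and Lavenant and Santambrogio [15] improved its regularity. See [16] for stationary games with diffusion, and [3], [9] for the viscous incompressible problem.

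We take from [7], and from the earlier work of Brenier [4] and Ambrosio and Figalli [1], the idea of comparing an optimizer with its translates in space and time. Here the detection function need not be exponential, and the diffusion matrix need not be constant. Two estimates make the comparison possible. Lemma 3 recovers strong concavity although the detection function saturates. Lemma 5 is an energy inequality that does not depend on the height of the plan.

The main theorem is in §2, and the estimates behind it are in §3. Applications are given in §4, where Theorem 2 shows that restrictions on both the motion and the data are needed. We do not settle the case of a merely measurable budget.

## 2. Existence and uniqueness

Let $n\ge1$, $0<T<\infty$ and $Z=\mathbb R^n\times(0,T)$. The operators $\nabla$ and $\operatorname{div}$ act on the space variable $y$. We call a function $C^{1,1}$ if it is bounded and its first derivatives in all variables are bounded and Lipschitz. The class $C^{1,\alpha}$ is defined likewise, with Hölder exponent $\alpha$. Our assumptions are as follows.

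**(A1)** The target $X$ is a diffusion with generator $Lu=\operatorname{div}(a\nabla u)+\beta\cdot\nabla u$. The coefficients $a,\beta$ are $C^{1,1}$ on $Z$, and $a$ is symmetric with $a\ge a_0I$ for some $a_0>0$. The density $p_0$ of $X_0$ is bounded and tends to zero at infinity.

**(A2)** The detection function $b:[0,\infty)\to[0,1]$ is $C^3$, with $b(0)=0$, $b''<0$ on $[0,\infty)$, and $b'''\in L^2(0,\infty)$. In particular $b'>0$.

**(A3)** The sweep width $W$ and the cost $c$ are measurable on $Z$ and lie between positive constants. The budget $m(t)\ge0$ is bounded and measurable. The reward is $R(t)=\rho([t,T])$, where $\rho$ is a probability measure on $[0,T]$, and $R(t)>0$ for $t<T$.

**(A4)** There is an open set $O\subset(0,T)$ of full measure such that $W,c,m,R$ are $C^{1,1}$ on $\mathbb R^n\times J$ for every compact interval $J\subset O$.

Thus the data in (A4) may jump at finitely many times, and the search may be suspended on intervals. Write $O_+=\{t\in O:m(t)>0\}$.

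Let $p(\cdot,t)$ be the density of $X_t$. The transition density of $X$ has two-sided Gaussian bounds (Aronson [2]). Consequently $p$ is bounded, has a positive lower bound on each compact subset of $Z$, and tends to zero as $|y|\to\infty$, uniformly in $t$. The laws of the $X_t$ are tight.

Let $\Psi$ be the set of measurable $\psi:Z\to[0,\infty)$ such that
$$\int c(y,t)\psi(y,t)\,dy\le m(t)\quad\text{for a.e. }t,\tag{1}$$
and let $\Psi_0$ be the subset on which equality holds for a.e. $t$. Plans that agree a.e. are identified. Define
$$\zeta_r(\psi)=\int_0^r(W\psi)(X_t,t)\,dt,\qquad P[\psi]=\int E\,b(\zeta_r(\psi))\,\rho(dr).$$
Since $p$ is bounded,
$$E|\zeta_r(\psi)-\zeta_r(\psi')|\le C\|\psi-\psi'\|_1.\tag{2}$$
Hence $P$ is concave and Lipschitz on the closed convex set $\Psi\subset L^1(Z)$.

Let $E_{y,t}$ denote expectation given $X_t=y$. By dominated convergence and Fubini's theorem, the derivative of $P$ at $\psi$ toward $\psi'\in\Psi$ is $\int_Z d\,(\psi'-\psi)$, where
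$$d=WG,\qquad G(y,t)=p(y,t)\int_{[t,T]}E_{y,t}\,b'(\zeta_r(\psi))\,\rho(dr).\tag{3}$$
The conditions of [21] ask for a measurable function $\lambda$ such that, a.e.,
$$d(y,t)\le\lambda(t)c(y,t),\quad\text{with equality where }\psi(y,t)>0.\tag{4}$$
Theorem 1 of [21] states that a maximizer over $\Psi$ at which the Gateaux differential has a kernel satisfies (4).

We need two bounds on $G$. There are a ball $B_0$ and constants $\delta_1,s_0>0$, independent of $\psi\in\Psi$, such that a.e.
$$0<G\le b'(0)Rp,\qquad |S_t|\ge s_0,\quad\text{where }S_t=\{y\in B_0:G(y,t)>\delta_1R(t)\}.\tag{5}$$
The first bound is clear. For the second, (2) and Markov's inequality give $Eb'(\zeta_T)\ge4\epsilon$ for a fixed $\epsilon>0$, so $\int G\,dy\ge4\epsilon R$. Choose $B_0$ with $b'(0)\Pr(X_t\notin B_0)\le\epsilon$ for all $t$, and put $\delta_1=\epsilon/|B_0|$. Then $\int_{S_t}G\,dy\ge2\epsilon R$, and the first bound gives the second.

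Next we introduce capped plans. For each positive integer $k$ let
$$\Pi_k=\Big\{\pi:0\le\pi\le k,\ \int\pi(y,t)\,dy\le1\text{ for a.e. }t\Big\}.$$
This set is closed, bounded and convex in $L^2(Z)$. The map $\pi\mapsto P[m\pi/c]$ is concave, and it is $L^2$-continuous because $p\in L^2(Z)$. It therefore has a maximizer $\pi_k\in\Pi_k$. Put $\psi_k=m\pi_k/c$.

**THEOREM 1.** *Assume (A1)–(A4). Exactly one $\psi^*\in\Psi_0$ satisfies (4), and it is the only maximizer of $P$ over $\Psi$. Moreover:*

*(a) $\psi^*$ vanishes outside a bounded set and belongs to $L^2(\mathbb R^n\times J)$ for every compact interval $J\subset O_+$;*

*(b) the multiplier is determined a.e. on $\{m>0\}$, and $C^{-1}R\le\lambda\le CR$ there for some constant $C$;*

*(c) $\psi_k\to\psi^*$ weakly in $L^1(Z)$.*

The proof uses the following lemma, which is established in §3.

**LEMMA 1.** *There are a number $k_0$, a ball $B$, and constants $C_r,C_J$ such that for all $k\ge k_0$:*

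*(a) $\psi_k$ vanishes outside $B\times(0,T)$;*

*(b) $E\zeta_r(\psi_k)^2\le C_r$ whenever $R(r)>0$;*

*(c) $\|\psi_k\|_{L^2(B\times J)}\le C_J$ for every compact interval $J\subset O_+$.*

PROOF OF THEOREM 1. *Existence.* Let $O'$ be a finite union of compact intervals in $O_+$. By Lemma 1(c) and (1), every measurable $F\subset Z$ satisfies
$$\int_F\psi_k\le C_{O'}|F|^{1/2}+C|O_+\setminus O'|.$$
Thus the $\psi_k$, $k\ge k_0$, are uniformly integrable and have a common bounded support. By the Dunford–Pettis theorem they form a relatively weakly compact set in $L^1$. Let $\psi^*\in\Psi$ be the weak limit of a subsequence. It satisfies (a).

Every $\psi\in\Psi$ has the form $m\pi/c$ with $\int\pi\,dy\le1$, and $\min(\pi,k)\to\pi$ in $L^1$. Hence $P[\psi_k]\to\sup_\Psi P$. A continuous concave functional is weakly upper semicontinuous, so $\psi^*$ is optimal.

*Uniqueness.* By (2) and Fatou's lemma, the convex functional $\psi\mapsto E\zeta_r(\psi)^2$ is lower semicontinuous, hence weakly so. Lemma 1(b) then shows that $\zeta_r(\psi^*)$ is square integrable whenever $R(r)>0$.

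Suppose that $\psi'$ is also optimal. Strict concavity of $b$ gives $\zeta_r(\psi')=\zeta_r(\psi^*)$ a.s., for $\rho$-a.e. $r$. The set $\{R=0\}$ is $\rho$-null, so every interval $[t,T]$ with $t<T$ contains such an $r$ with $R(r)>0$. Fix one, and put
$$f=W(\psi'-\psi^*)1_{\{t\le r\}},\qquad f_j=f\,1_{\{|f|\le j,\ |y|\le j\}}.$$
The variables $\int_0^Tf_j(X_t,t)\,dt$ tend to zero a.s. and are dominated by $2\zeta_r(\psi^*)$. They therefore tend to zero in mean square.

Let $U_j$ solve $-\partial_tU_j=LU_j+f_j$ with $U_j(\cdot,T)=0$. The Itô isometry, in the form (8) below, gives $\nabla U_j\to0$ in $L^2_{\rm loc}(Z)$. Consequently
$$\nabla f_j=-\partial_t\nabla U_j-\nabla(LU_j)\to0$$
in distributions. So $f$ does not depend on $y$. Being integrable, it vanishes. Since $r$ can be taken arbitrarily close or equal to $T$, we have $\psi'=\psi^*$. All weak cluster points of $(\psi_k)$ now coincide, which proves (c).

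*The conditions.* Since $d>0$, any unused budget could be spent to increase $P$. Thus $\psi^*\in\Psi_0$, and it satisfies (4) by [21].

Conversely, let $\psi\in\Psi_0$ satisfy (4). For a.e. $t$ with $m(t)>0$ we have $\lambda(t)=\operatorname{ess\,sup}_y d/c$, and (5) gives the bounds in (b). For $\psi'\in\Psi$, concavity yields
$$P[\psi']-P[\psi]\le\int_Zd\,(\psi'-\psi)\le\int_{\{m>0\}}\lambda(t)\Big(\int c\psi'\,dy-m(t)\Big)dt\le0.$$
This is the sufficiency argument of [21]. It shows that $\psi$ is optimal, so $\psi=\psi^*$. ∎

## 3. Bounds on capped plans

We first recall some linear theory. Let $L_c^\infty$ denote the bounded measurable real functions on $Z$ with bounded support. Let $\mathcal H$ denote the complex functions $\phi$ for which $\phi,\nabla\phi,\nabla^2\phi,\partial_t\phi$ belong to $L^s(Z)$ for all $2\le s<\infty$. For these functions, $\phi$ and $\nabla\phi$ are bounded and continuous.

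If $f\in L_c^\infty$ and $\kappa$ is bounded, measurable and real, the problem
$$-\partial_t\phi=L\phi+i\kappa\phi+f,\qquad\phi(\cdot,T)=0$$
has a unique solution in $\mathcal H$. This is the $L^s$ theory of the Cauchy problem [14], with the zero-order term handled by iteration. Itô's formula holds for such functions [13, §2.10] and gives
$$\phi(y,t)=E_{y,t}\int_t^Tf(X_r,r)\exp\Big(i\int_t^r\kappa(X_s,s)\,ds\Big)dr.\tag{6}$$

Write $U^f$ for the solution with $\kappa=0$, and put $A_t^f=\int_0^tf(X_s,s)\,ds$. By Duhamel's formula, $q^f(y,t)=p(y,t)E_{y,t}A_t^f$ is the solution in $\mathcal H$ of
$$\partial_tq=\operatorname{div}(a\nabla q-\beta q)+pf,\qquad q(\cdot,0)=0.$$
The Gaussian upper bound and Hölder's inequality give
$$\|U^f\|_\infty+\|q^f\|_\infty\le C\|f\|_{n+2}.\tag{7}$$

Let $(\mathcal F_t)$ be the filtration of $X$. The martingale $E[A_T^f\mid\mathcal F_t]=A_t^f+U^f(X_t,t)$ is bounded and continuous. Its quadratic variation has derivative $2(a\nabla U^f\cdot\nabla U^f)(X_t,t)$. Therefore
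$$E(A_T^f)^2\ge2a_0\int_Zp\,|\nabla U^f|^2.\tag{8}$$

For $0\le f\in L_c^\infty$, let $[f]$ be the least $K$ such that, for every $t$,
$$E[A_t^f\mid X_t]\le K\quad\text{and}\quad E[A_T^f-A_t^f\mid\mathcal F_t]\le K\quad\text{a.s.}$$
Clearly $[f+g]\le[f]+[g]$. The next lemma is a form of the domination principle of potential theory.

**LEMMA 2.** *Let $0\le f\in L_c^\infty$, $A=A^f$ and $\delta>0$. Let $\Phi\ge0$ be continuous with $\int_0^\infty\Phi\le1$.*

*(i) If $E_{y,t}\Phi(A_t)\ge\delta$ a.e. on $\{f>0\}$, then $E[A_t\mid X_t]\le1/\delta$ for all $t$.*

*(ii) If $E_{y,t}\Phi(A_T-A_t)\ge\delta$ a.e. on $\{f>0\}$, then $E[A_T-A_t\mid\mathcal F_t]\le1/\delta$ for all $t$.*

PROOF. For $s<t$, the variables $A_s$ and $X_t$ are conditionally independent given $X_s$. So in case (i), for bounded measurable $g\ge0$,
$$\delta\,E[g(X_t)A_t]\le E\Big[g(X_t)\int_0^t\Phi(A_s)\,dA_s\Big]\le Eg(X_t).$$
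In case (ii), the Markov property gives
$$\delta\,E[A_T-A_t\mid\mathcal F_t]\le E\Big[\int_t^T\Phi(A_T-A_s)\,dA_s\Bigm|\mathcal F_t\Big]\le1.\qquad∎$$

The following inequality combines the usual proof of the martingale Carleson embedding with the bound on $E[A_t^f\mid X_t]$.

**LEMMA 3.** *If $f,g\in L_c^\infty$ and $f\ge0$, then*
$$E\big[A_T^f(A_T^g)^2\big]\le5[f]\,E(A_T^g)^2.$$

PROOF. Put $A=A^f$, $K=[f]$ and $M_t=E[A_T^g\mid\mathcal F_t]$. Integration by parts gives
$$E[A_TM_T^2]=E\int_0^TA_t\,d\langle M\rangle_t+E\int_0^TM_t^2\,dA_t.$$
The derivative of $\langle M\rangle$ is a function of $(X_t,t)$. Conditioning on $X_t$ therefore bounds the first term by $KE\langle M\rangle_T\le KEM_T^2$.

For the second term, let $N_t=\sup_{s\le t}M_s^2$. For a partition $0=t_0<\dots<t_l=T$, with the convention $N_{t_{-1}}=0$,
$$E\sum_{j<l}N_{t_j}(A_{t_{j+1}}-A_{t_j})=E\sum_{j<l}(N_{t_j}-N_{t_{j-1}})(A_T-A_{t_j})\le KEN_T.$$
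Refining the partition and using Doob's inequality bounds the second term by $4KEM_T^2$. ∎

From now on write
$$\pi=\pi_k,\qquad w=mW/c,\qquad v=w\pi=W\psi_k,\qquad\zeta_r=\zeta_r(\psi_k),$$
and let $G$ be the function (3) for $\psi_k$. Constants denoted by $C$ do not depend on $k$. We have $\int v\,dy\le C$ for a.e. $t$. Optimality in $\Pi_k$ implies
$$\int_ZwG\,(\pi'-\pi)\le0\quad\text{for all }\pi'\in\Pi_k.\tag{9}$$

**LEMMA 4.** *Let $k\ge k_0=2/s_0$. Then $p\ge1/C$ a.e. on $\{v>0\}$, and $v$ vanishes outside $B\times(0,T)$ for a ball $B$ independent of $k$. Also $0\le q^v\le C$. If $R(r)>0$, then $[v1_{\{t\le r\}}]\le K_r$, with $K_r$ independent of $k$.*

PROOF. Put $\delta_2=\delta_1\inf(W/c)/\sup(W/c)$ and $F=\{v>0,\ G<\delta_2R\}$. Let $S$ be the set with sections $S_t$ from (5). It is disjoint from $F$, and $\int_{S_t}(k-\pi)\,dy\ge ks_0-1\ge1$. Hence
$$\pi'=\pi1_{F^c}+\frac{\int_{F_t}\pi\,dy}{\int_{S_t}(k-\pi)\,dy}\,(k-\pi)1_S$$
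belongs to $\Pi_k$. At each time, this change moves mass to points where $wG$ is strictly larger. By (9), $F$ is null.

Thus $G\ge\delta_2R$ a.e. on $\{v>0\}$. By (5), $p\ge\delta_2/b'(0)$ there, and the decay of $p$ supplies the ball $B$. With $\delta=\delta_2/\|p\|_\infty$ we also obtain
$$\int_{[t,T]}E_{y,t}\,b'(\zeta_s)\,\rho(ds)\ge\delta R(t)\quad\text{a.e. on }\{v>0\}.\tag{10}$$
Since $b'$ decreases, $E_{y,t}b'(\zeta_t)\ge\delta$ there. Lemma 2(i), with $\Phi=b'$, gives $E[\zeta_t\mid X_t]\le1/\delta$. In particular $q^v\le C$.

Now suppose $R(r)>0$; we may take $r>0$. Choose $0=t_0<\dots<t_l=r$, independently of $k$, so that the open intervals satisfy
$$b'(0)\rho((t_{j-1},t_j))\le\delta R(r)/2.$$
For $t_{j-1}<t<t_j$, splitting the integral in (10) at $t_j$ gives
$$E_{y,t}\,b'(\zeta_{t_j}-\zeta_t)\ge\delta/2\quad\text{a.e. on }\{v>0\}.$$
Apply Lemma 2(ii) to each $v1_{\{t_{j-1}<t<t_j\}}$ and sum. This proves the last claim with $K_r=2l/\delta$. ∎

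Assume $k\ge k_0$ for the rest of this section, and define
$$\|\phi\|_*^2=\int|\phi(y,0)|^2dy+\int_Z\big(|\nabla\phi|^2+v|\phi|^2\big).$$

**LEMMA 5.** *Let $\phi\in\mathcal H$ satisfy $\phi(\cdot,T)=0$ and*
$$-\partial_t\phi=L\phi+i\kappa\phi+\operatorname{div}F+f+vg,$$
*where $\kappa$ is bounded and real, and $F,f,\sqrt v\,g\in L^2(Z)$. Then*
$$\|\phi\|_*^2\le C\int_Z\big(|F|^2+|f|^2+v|g|^2\big),$$
*with $C$ independent of $k$ and $\kappa$.*

PROOF. Put $q=q^v$ and $\omega=2-e^{-q}$, so that $1\le\omega\le2$. By Lemma 4 and Young's inequality,
$$\begin{aligned}\partial_t\omega-\operatorname{div}(a\nabla\omega)&=e^{-q}\big(pv+a\nabla q\cdot\nabla q-\beta\cdot\nabla q-q\operatorname{div}\beta\big)\\&\ge\epsilon\,(v+|\nabla\omega|^2)-C,\end{aligned}\tag{11}$$
where $\epsilon>0$ does not depend on $k$.

Multiply the equation by $2\omega\bar\phi$, integrate in $y$, and take real parts. The term containing $\kappa$ disappears, leaving
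$$\begin{aligned}-\frac d{dt}\int\omega|\phi|^2&+\int\big(\partial_t\omega-\operatorname{div}(a\nabla\omega)\big)|\phi|^2+2\int\omega\,a\nabla\phi\cdot\nabla\bar\phi\\&=2\operatorname{Re}\int\Big(\omega\bar\phi\,(\beta\cdot\nabla\phi+f+vg)-F\cdot(\omega\nabla\bar\phi+\bar\phi\nabla\omega)\Big).\end{aligned}$$
By (11) and ellipticity, small multiples of $|\nabla\phi|^2$, $v|\phi|^2$ and $|\nabla\omega|^2|\phi|^2$ can be absorbed on the left. Young's inequality therefore gives
$$-\frac d{dt}\int\omega|\phi|^2+\frac1C\int\big(|\nabla\phi|^2+v|\phi|^2\big)\le C\int\big(\omega|\phi|^2+|F|^2+|f|^2+v|g|^2\big).$$
Gronwall's inequality, applied backward from $T$, completes the proof. ∎

We now translate the plan. Fix a compact interval $J\subset O_+$ and an open interval $I\supset J$ with $\bar I\subset O_+$. Choose $\chi\in C_c^\infty(I)$ equal to $1$ on $J$. For a coordinate vector $\mathbf e=(e',e_0)\in\mathbb R^n\times\mathbb R$, set
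$$\Theta_h(y,t)=(y,t)+h\chi(t)\mathbf e.$$
For small $|h|$ this is a diffeomorphism of $Z$, equal to the identity for $t\notin I$. Each time section of $\pi^h=\pi\circ\Theta_h^{-1}$ is a translate of a time section of $\pi$, so $\pi^h\in\Pi_k$. Put
$$\psi^h=m\pi^h/c,\qquad v^h=w\pi^h,\qquad\zeta_r^h=\zeta_r(\psi^h),\qquad U^h=U^{v^h},\qquad U=U^v.$$
Constants may now depend on $I$ and $\chi$.

**LEMMA 6.** *There are $h_0>0$ and $C$, independent of $k$, such that for $|h|\le h_0$,*
$$0\le P[\psi_k]-P[\psi^h]\le Ch^2,\tag{12}$$
$$\|\nabla U\|_2\le C,\qquad\|\nabla(U^h\circ\Theta_h-U)\|_2\le C|h|.\tag{13}$$

PROOF. We have $b'\in L^1\cap L^\infty$ and $b'''\in L^2$, so $b'$ extends to an element of $H^2(\mathbb R)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$b'(z)=\int e^{i\xi z}\gamma(\xi)\,d\xi\quad(z\ge0),\qquad\int(1+|\xi|)|\gamma(\xi)|\,d\xi<\infty.\tag{14}$$
For real $\xi$, let $\phi^h=\phi^h_\xi\in\mathcal H$ solve
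$$-\partial_t\phi^h=L\phi^h+i\xi v^h\phi^h+Rv^h,\qquad\phi^h(\cdot,T)=0.$$
Since $P[\psi^h]=E\int_0^TR(t)b'(\zeta_t^h)\,d\zeta_t^h$, formula (6) gives
$$P[\psi^h]=\int\gamma(\xi)\int p_0(y)\phi^h_\xi(y,0)\,dy\,d\xi.\tag{15}$$
It also gives
$$i\xi\phi^h(y,t)=\int_{[t,T]}E_{y,t}\big[e^{i\xi(\zeta_r^h-\zeta_t^h)}-1\big]\rho(dr),\quad\text{so that}\quad|\xi\phi^h|\le2.\tag{16}$$

Put $\phi_h=\phi^h\circ\Theta_h\in\mathcal H$ and $j_h=1+h\chi'e_0$. By the chain rule,
$$-\partial_t\phi_h=L_h\phi_h+i\xi\theta_hv\phi_h+R_hv,\tag{17}$$
where $L_hu=\operatorname{div}(a_h\nabla u)+\beta_h\cdot\nabla u$ and
$$a_h=j_h\,a\circ\Theta_h,\quad\beta_h=j_h\,\beta\circ\Theta_h-h\chi'e',\quad\theta_h=j_h\frac{w\circ\Theta_h}{w},\quad R_h=\theta_h\,R\circ\Theta_h.$$
For $t\notin I$ we set $\theta_h=1$. On $\mathbb R^n\times I$, the function $w$ is $C^{1,1}$ and bounded away from zero. Since $\Theta_h$ is affine in $h$, each of these four coefficients, denoted by $\alpha_h$, satisfies
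$$\|\alpha_h-\alpha_0\|_\infty\le C|h|,\qquad\|\alpha_h+\alpha_{-h}-2\alpha_0\|_\infty\le Ch^2.\tag{18}$$

We apply Lemma 5 three times, with constants independent of $\xi$. First, regard $(L_h-L)\phi_h$ as a source in (17) and take $\kappa=\xi\theta_hv$. Since $\int_Zv\le C$, we get $\|\phi_h\|_*\le C|h|\,\|\phi_h\|_*+C$. So $\|\phi_h\|_*\le C$ if $h_0$ is small.

Second, $D_h=\phi_h-\phi_0$ satisfies
$$(-\partial_t-L-i\xi v)D_h=(L_h-L)\phi_h+v\big[(\theta_h-1)i\xi\phi_h+R_h-R\big].$$
By (16) and (18), $\|D_h\|_*\le C|h|$.

Third, the same operator applied to $D_h+D_{-h}$ gives
$$\begin{aligned}&(L_h+L_{-h}-2L)\phi_0+v\big[(\theta_h+\theta_{-h}-2)i\xi\phi_0+R_h+R_{-h}-2R\big]\\&\qquad+\sum_{\pm}\big[(L_{\pm h}-L)D_{\pm h}+i\xi v(\theta_{\pm h}-1)D_{\pm h}\big].\end{aligned}$$
The preceding bounds yield $\|D_h+D_{-h}\|_*\le C(1+|\xi|)h^2$.

Now $\phi_h=\phi^h$ at time zero, and $p_0\in L^2$. From (14) and (15),
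$$\big|2P[\psi_k]-P[\psi^h]-P[\psi^{-h}]\big|\le Ch^2.$$
Both differences $P[\psi_k]-P[\psi^{\pm h}]$ are nonnegative, so (12) follows. The first two applications of Lemma 5, with $\xi=0$ and $R$ replaced by $1$, prove (13). ∎

PROOF OF LEMMA 1. Part (a) is contained in Lemma 4. Part (b) follows from
$$E\zeta_r^2=2E\int_0^r(\zeta_r-\zeta_t)\,d\zeta_t\le2K_r^2.$$

For (c), let $t_1=\sup I<T$, and let $r_1$ be a median of the restriction of $\rho$ to $[t_1,T]$. Then $\rho([t_1,r_1])>0$ and $R(r_1)>0$.

Fix $k$. The functions $f_h=|v^h-v|$ are supported in a fixed compact subset of $Z$, and $\|f_h\|_{n+2}\to0$ as $h\to0$. By (7) and the local lower bound on $p$, there is $h_k\in(0,h_0]$ such that, for $|h|\le h_k$, we have $U^{f_h}\le1$ everywhere and $E_{y,t}A_t^{f_h}\le1$ on $\{f_h>0\}$. Jensen's inequality and Lemma 2(i), with $\Phi(z)=e^{-z}$, give $[f_h]\le3$. Hence
$$f=v1_{\{t\le r_1\}}+f_h\quad\text{satisfies}\quad[f]\le K:=K_{r_1}+3.$$
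Although $h_k$ depends on $k$, the constant $K$ does not.

Let $\eta=A_T^{v^h-v}$ and $\Omega_0=\{A_T^f\le10K\}$. Lemma 3 gives
$$E[\eta^2;\Omega_0^c]\le\frac{E[A_T^f\eta^2]}{10K}\le\frac12E\eta^2.\tag{19}$$
For $r\in[t_1,r_1]$ we have $\zeta_r^h-\zeta_r=\eta$, and on $\Omega_0$ both $\zeta_r$ and $\zeta_r^h$ lie in $[0,10K]$. Using (9), concavity and Taylor's formula,
$$\begin{aligned}P[\psi_k]-P[\psi^h]&\ge\int E\big[b(\zeta_r)+b'(\zeta_r)(\zeta_r^h-\zeta_r)-b(\zeta_r^h)\big]\rho(dr)\\&\ge\tfrac12\,\rho([t_1,r_1])\Big(\min_{[0,10K]}|b''|\Big)E[\eta^2;\Omega_0].\end{aligned}$$
Together with (12) and (19), this gives $E\eta^2\le Ch^2$. By (8),
$$\int_Zp\,|\nabla(U^h-U)|^2\le Ch^2\quad\text{for }|h|\le h_k.\tag{20}$$

On $B\times J$, the map $\Theta_h$ is translation by $h\mathbf e$, so
$$\nabla U(\cdot+h\mathbf e)-\nabla U=(\nabla U-\nabla U^h)(\cdot+h\mathbf e)+\nabla(U^h\circ\Theta_h-U).$$
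By (13), (20) and the local lower bound on $p$, the right side has norm at most $C|h|$ in $L^2(B\times J)$. Divide by $h$ and let $h\to0$ with $k$ fixed. Taking each of the $n+1$ coordinate vectors in turn, we obtain
$$\|\nabla^2U\|_{L^2(B\times J)}+\|\nabla\partial_tU\|_{L^2(B\times J)}\le C,$$
with $C$ independent of $k$.

It follows that $LU$ is bounded in $L^2(B\times J)$. By Poincaré's inequality on $B$, so is $\partial_tU$ minus its spatial mean over $B$. Since $v=-\partial_tU-LU$, the same holds for $v$ minus its spatial mean. That mean is bounded because $\int v\,dy\le C$. This bounds $v$, and hence $\psi_k=v/W$, in $L^2(B\times J)$. ∎

## 4. Examples

We first identify some problems covered by Theorem 1, and then show that two of its hypotheses cannot be discarded.

*Detection probability.* If $\rho$ is the unit mass at $T$, then $P$ is the probability of detection by time $T$. With $b(z)=1-e^{-z}$ this is Hellman's problem. For instance, take a planar Brownian target with a normal initial distribution, constant cost and sweep width, and a piecewise constant budget. There is then exactly one optimal effort density. Assumption (A2) also admits $b(z)=1-(1+z)^{-s}$ for $s>0$, which arises when an exponential detection rate has a gamma distribution.

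*Mean completion time.* Suppose that the search stops at detection or at time $T$. If $\rho$ is uniform on $[0,T]$, its mean duration is $T(1-P[\psi])$. Under (A1)–(A4), exactly one plan minimizes this mean.

*Time-dependent return.* In general $P[\psi]=E\int_0^TR(t)\,db(\zeta_t)$ is the expected return when detection at time $t$ earns $R(t)$ and failure earns nothing. Exponential discounting and positive decreasing step rewards are both included.

*Problems with no optimal plan.* The examples below exhibit the concentration phenomenon that [21] attributes to Arnold. We choose a singular plan first and then fit the cost to it.

**THEOREM 2.** *Let $n=1$, $b(z)=1-e^{-z}$ and $W=1$. Let $\rho$ be the unit mass at $T$, and let $X_0$ be standard normal. In each case below there are $c$ and $m$, satisfying (A3) and having the stated regularity, for which $P$ has no maximizer in $\Psi$ and (4) has no solution in $\Psi_0$.*

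*(a) $X_t=X_0+t$, and $c,m$ are smooth with all derivatives bounded.*

*(b) $L=\partial_y^2$, $m$ is smooth and positive on $(0,T)$, and $c$ is $C^{1,\alpha}$ on $\mathbb R\times J$ for every compact interval $J\subset(0,T)$. Here $\alpha\in(0,1)$ may be prescribed arbitrarily.*

PROOF. Let $\sigma$ be a probability measure on a compact null set $\Gamma\subset\mathbb R$, and let $\sigma_\epsilon$ be its standard mollifications. Let $\mu(t)\ge0$ be smooth, bounded and not identically zero. Suppose that:

(i) $\int_0^T\mu(t)\sigma_\epsilon(X_t)\,dt$ converges in mean to a random variable $A$;

(ii) the measure $E[e^{-A};X_t\in dy]$ has a bounded continuous density $D(y,t)$, with a positive lower bound on each bounded subset of $Z$.

Choose a smooth $g\ge0$ that vanishes exactly on $\Gamma$ and equals $1$ outside a compact set. Put
$$c(y,t)=D(y,t)+g(y),\qquad m(t)=\mu(t)\int D(y,t)\,\sigma(dy).$$
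These functions satisfy (A3). By (i) and (ii), $E[e^{-A}A]=\int_0^Tm>0$.

Since $g>0$ a.e., every $\psi\in\Psi$ satisfies
$$E[e^{-A}\zeta_T(\psi)]=\int_ZD\psi<\int_0^Tm.$$
Concavity of $b$ then gives
$$P[\psi]\le Eb(A)+E\big[e^{-A}(\zeta_T(\psi)-A)\big]<Eb(A).$$
On the other hand, the plans
$$\mu(t)\sigma_\epsilon(y)\,\frac{\int c(x,t)\,\sigma(dx)}{\int c(x,t)\sigma_\epsilon(x)\,dx}$$
belong to $\Psi_0$. By bounded convergence, they differ from $\mu\sigma_\epsilon$ by $o(1)$ in $L^1$. By (2) and (i), their values tend to $Eb(A)$. Thus the supremum is not attained. The sufficiency argument in §2 uses only concavity and a positive bounded kernel, so (4) has no solution in $\Psi_0$.

It remains to arrange (i), (ii) and the stated regularity. For (a), take $\Gamma=\{0\}$ and $\mu\in C_c^\infty(0,T)$, extended by zero. Then
$$A=\mu(-X_0),\qquad D(y,t)=p_0(y-t)e^{-\mu(t-y)},$$
and all the requirements hold.

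For (b), take $\mu=1$, and let $\sigma$ be the natural measure on a self-similar Cantor set $\Gamma$ of dimension $\alpha$. Thus $\sigma([y,y+s])\le Cs^\alpha$. Let $\ell_t^y$ be the jointly continuous occupation density of $X$, and put $A_t=\int\ell_t^y\,\sigma(dy)$ and $A=A_T$. The convergence in (i) holds a.s. by continuity of $\ell$. It holds in mean because $\sup_yE(\ell_T^y)^2<\infty$.

Let $Q_tu(y)=E_{y,0}[e^{-A_t}u(X_t)]$. By the Feynman–Kac theorem for measures [10, §6.1], $Q_t$ acts on $L^2(\mathbb R)$ as the self-adjoint semigroup of the form $\int|u'|^2dy+\int|u|^2d\sigma$, whose domain is $H^1(\mathbb R)$. Symmetry and the Markov property give
$$D(y,t)=Q_tp_0(y)\,Q_{T-t}1(y).$$
This is bounded. There is a $C$ such that, from every starting point, the event $\{A_T\le C,\ \sup_{t\le T}|X_t-X_0|\le C\}$ has probability at least $1/2$. This gives the lower bound in (ii).

For $u\in L^2$, the spectral theorem shows that $t\mapsto Q_tu$ is smooth from $(0,\infty)$ into $H^1$. To treat the constant function, write $1=u_1+u_2$ with $u_1\in C_c^\infty$ and $u_2=0$ on $\Gamma$. Itô's formula gives
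$$Q_tu_2=u_2+\int_0^tQ_su_2''\,ds.$$
Thus both $u=Q_tp_0$ and $u=Q_t1$ are smooth in $t>0$ with values in the bounded continuous functions of $y$. They and all their time derivatives satisfy
$$\partial_y^2u=\partial_tu+u\sigma$$
in distributions. By the bound on $\sigma$, all these functions have bounded, $\alpha$-Hölder derivatives in $y$, locally uniformly in $t>0$. Hence $c$ is $C^{1,\alpha}$ on each $\mathbb R\times J$, and $m$ is smooth and positive. ∎

In (a), ellipticity is the only hypothesis of Theorem 1 that fails. In (b), only the $C^{1,1}$ condition on the cost fails, so that condition is sharp in the Hölder scale.

## References

[1] Ambrosio, L. and Figalli, A. (2008). On the Regularity of the Pressure Field of Brenier's Weak Solutions to Incompressible Euler Equations. *Calc. Var. Partial Differential Equations* **31** 497–509.

[2] Aronson, D. G. (1968). Non-negative Solutions of Linear Parabolic Equations. *Ann. Scuola Norm. Sup. Pisa* **22** 607–694.

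[3] Baradat, A. On the Existence of a Scalar Pressure Field in the Brödinger Problem. arXiv:1803.06299.

[4] Brenier, Y. (1999). Minimal Geodesics on Groups of Volume-Preserving Maps and Generalized Solutions of the Euler Equations. *Comm. Pure Appl. Math.* **52** 411–452.

[5] Brown, S. S. (1980). Optimal Search for a Moving Target in Discrete Time and Space. *Operations Research* **28** 1275–1289.

[6] Buttazzo, G., Gerolin, A., Ruffini, B. and Velichkov, B. Optimal Potentials for Schrödinger Operators. arXiv:1305.0406.

[7] Cardaliaguet, P., Mészáros, A. R. and Santambrogio, F. (2016). First Order Mean Field Games with Density Constraints: Pressure Equals Price. *SIAM J. Control Optim.* **54** 2672–2709.

[8] Casas, E. and Kunisch, K. Optimal Control of Semilinear Parabolic Equations with Non-smooth Pointwise-Integral Control Constraints in Time-Space. arXiv:2112.01359.

[9] Duality and Regularity for the Brödinger Problem. Preprint, arXiv:2612.49370.

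[10] Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.

[11] Hellman, O. (1970). On the Effect of a Search upon the Probability Distribution of a Target Whose Motion is a Diffusion Process. *Ann. Math. Statist.* **41** 1717–1724.

[12] Hellman, O. (1972). On the Optimal Search for a Randomly Moving Target. *SIAM J. Appl. Math.* **22** 545–552.

[13] Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

[14] Krylov, N. V. (2008). *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. American Mathematical Society.

[15] Lavenant, H. and Santambrogio, F. New Estimates on the Regularity of the Pressure in Density-Constrained Mean Field Games. arXiv:1811.09147.

[16] Mészáros, A. R. and Silva, F. J. A Variational Approach to Second Order Mean Field Games with Density Constraints: The Stationary Case. arXiv:1502.06026.

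[17] Saretsalo, L. (1973). On the Optimal Search for a Target Whose Motion is a Markov Process. *J. Appl. Probability* **10** 847–856.

[18] Stone, L. D. (1975). *Theory of Optimal Search*. Academic Press.

[19] Stone, L. D. (1979). Necessary and Sufficient Conditions for Optimal Search Plans for Moving Targets. *Math. Oper. Res.* **4** 431–440.

[20] Stone, L. D., Royset, J. O. and Washburn, A. R. (2016). *Optimal Search for Moving Targets*. Springer.

[21] Stromquist, W. R. and Stone, L. D. (1981). Constrained Optimization of Functionals with Search Theory Applications. *Math. Oper. Res.* **6** 518–529.
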